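\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MAC}{\mathit{MAC}}
\newcommand{\IMAC}{$\epsilon$-\textit{IMAC}}
\DeclareMathOperator{\conv}{conv}

\title{Near-Optimal Evasion on Integer Features\\ Takes $D^{\lceil\log_2(1+1/\epsilon)\rceil}$ Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{nelson10} showed that a classifier on $\R^D$ with a convex positive class can be evaded at near-minimal weighted $\ell_1$ cost with a number of queries linear in $D$. We determine how much of this survives when features are integers, such as word counts. For every fixed $\epsilon\in(0,1]$, coming within a factor $1+\epsilon$ of the minimal cost takes $\Theta(D^{\lceil\log_2(1+1/\epsilon)\rceil}+L)$ queries, where $L$ is the length of a binary search on the cost. When $\epsilon$ varies, no polynomial bound holds, even for hyper-spheres. The exact exponent comes from a sharp approximate Carath\'eodory theorem for the integer points of a weighted $\ell_1$ ball.
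\end{abstract}

\section{INTRODUCTION}

A spammer who can watch a filter's decisions can probe it for a cheap way to get a message through. \citet{lowd05a} formalized this task, and \citet{nelson10} solved it for classifiers on $\R^D$ in which one of the two classes is convex. If the positive (detected) class is convex and the cost is a weighted $\ell_1$ distance, their algorithm finds an undetected instance within a factor $1+\epsilon$ of the cheapest using $O(L+\sqrt L\,D)$ queries. Here $L$ is the number of steps in a binary search on the cost.

The motivation for that cost is the editing of tokens in an email, and tokens come in whole numbers. Nelson et al.\ name the need for queries to be real objects as an obstacle to applying their results. We study the mildest form of this obstacle: the features are integers, with no upper limit and no other constraint between them.

We show that this alone changes the query complexity, and we find its exact degree in $D$. With $O(D+L)$ queries the adversary can achieve the ratio $2$, but any smaller ratio needs $\Omega(D^2)$ queries. With $O(D^2+L)$ queries it can achieve $4/3$, but any smaller ratio needs $\Omega(D^3)$. In general, the best ratio available at degree $k$ is exactly
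\[
\frac{2^k}{2^k-1}.
\]
At $\epsilon=1/D$ the problem takes $D^{(1+o(1))\log_2D}$ queries, although $L$ may be only $O(\log D)$. Hence the polynomial guarantee of Nelson et al.\ cannot be extended to integer features. The lower bound, with the exponent reduced by one, already holds for hyper-spheres. It also holds for linear classifiers if the adversary may only insert tokens.

Behind the upper bound is a geometric fact (Theorem~\ref{thm:sparse}). Every integer point of cost $T$ is a convex combination of integer points that have at most $k$ nonzero features and cost at most $2^kT/(2^k-1)$. This factor is optimal for every $k$.

\medskip\noindent{\bf Related Work.}
\citet{nelson12} extend the real-valued theory to other $\ell_p$ costs. For $\ell_1$ costs that theory is now well understood. A convex positive class reduces to finding the least of $2D$ numbers by threshold tests, a problem studied by \citet{rivest80} and \citet{gao93}, and takes $\Theta(D+L)$ queries. A convex negative class leads to convex optimization from membership queries, whose complexity is nearly quadratic in $D$ \citep{lee18,vempala26}.

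Work on discrete features has concentrated on the Boolean cube. There \citet{lowd05a} achieve the ratio $2$ for linear classifiers under uniform costs, and \citet{stevens13} prove exponential lower bounds for unions and intersections of linear classifiers. Counts behave differently because a token can be repeated, and our algorithms depend on this. We know of no earlier bounds for evading general convex classes on counts.

Our tools come from the knapsack literature. Exchanging two sets of items of equal weight gives solutions of logarithmic support \citep{eisenbrand06,chan22}, and \citet{hayes83} and \citet{berndt21} bound the number of vertices of knapsack polytopes. Combined with rounding, such results give a quasi-polynomial upper bound for our problem, but not its exponent. Closest to Theorem~\ref{thm:sparse} is the work of \citet{kuhlmann24}. They iterate a pigeonhole argument, as we do, to approximate the \emph{total weight} of a solution with $k$ item types, with an error of order $2^{-k}$ that is determined up to a factor of two for general $k$. We must reproduce the \emph{whole vector} as an average, and we obtain the exact constant. A separate line of work bounds the profit lost by using only $k$ item types at a fixed capacity \citep{kohli92,chirkov06,chirkov20}.

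\section{PROBLEM SETUP}

We follow the notation of \citet{nelson10} and place the adversary's target instance at the origin. The instance space $\X$ is either $\Z^D$ or $\N^D$, where $\N=\{0,1,2,\dots\}$. The second space models an adversary who can only insert tokens, as in good word attacks \citep{lowd05b}. All results hold for both spaces unless we say otherwise. We write $\delta_d$ for the $d$th coordinate vector, and call a vector \emph{$k$-sparse} if it has at most $k$ nonzero features.

A classifier splits $\X$ into a positive class $\X^+$, which contains $0$, and a negative class $\X^-$. A class is \emph{convex} if it is the intersection of $\X$ with a convex subset of $\R^D$. A query returns the label of one point of $\X$.

\subsection{Adversarial Cost}

The cost of $x$ is $A(x)=\sum_d c_d|x_d|$, with known weights $c_d>0$. The minimal adversarial cost is $\MAC=\min_{x\in\X^-}A(x)$. An \IMAC\ is a negative instance of cost at most $(1+\epsilon)\MAC$. The adversary is given a negative instance $x^-$ and bounds
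\[
0<C^+\le\MAC\le A(x^-)\le C^-.
\]
We assume $C^-/C^+\ge4$ and, except in Section~\ref{sec:neg}, $0<\epsilon\le1$.

\subsection{Search Parameters}

Let
\[
L=\left\lceil\log_2\frac{\log_2(C^-/C^+)}{\log_2(1+\epsilon)}\right\rceil,
\qquad
k=\left\lceil\log_2\Big(1+\frac1\epsilon\Big)\right\rceil .
\]
Then $L\ge\max\{1,k-1\}$, and $L=k+O(1)$ when $C^-/C^+$ is bounded. For $j\ge1$ put
\[
\epsilon_j=\frac1{2^j-1},\qquad \beta_j=1+\epsilon_j=\frac1{1-2^{-j}} .
\]
Thus $k$ is the least $j$ with $\epsilon_j\le\epsilon$. Note that $\beta_j/\epsilon_j=2^j$. Expanding $(1-2^{-j-1})^2$ gives
\begin{equation}\label{eq:beta}
(1+4^{-j-1})\,\beta_{j+1}^2\le\beta_j .
\end{equation}
With $p=\min\{D,k\}$ and $p'=\max\{D,k\}$, the usual binomial estimates give
\begin{equation}\label{eq:binom}
(1+p'/p)^{p}\le\binom{D+k}{k}\le(1+p'/p)^{3p}.
\end{equation}

\subsection{The Complexity of Near-Optimal Evasion}

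Let $Q$ be the number of queries needed to find an \IMAC, in the worst case over all weights and all classifiers with convex $\X^+$. Our upper bounds on $Q$ use deterministic algorithms. Our lower bounds apply to randomized algorithms that succeed with probability at least $2/3$.

\begin{theorem}\label{thm:main}
There are absolute constants $a,b,b'>0$ for which the following hold.
\begin{enumerate}
\item[(a)] For each fixed $\epsilon$, $Q=\Theta(D^k+L)$, with constants depending only on $\epsilon$.
\item[(b)] If $2\le k\le D$, then
\[
\frac23\left\lfloor\frac D{k-1}\right\rfloor^{k-1}-1\;\le\;Q\;\le\;\Big(\frac{aD}k\Big)^k+O(L).
\]
\item[(c)] For all $D$ and $\epsilon$, $Q=\Omega\big(\binom{D+k}k^{b}+L\big)$ and $Q=O\big(\binom{D+k}k^{b'}+L\big)$.
\end{enumerate}
\end{theorem}

Nelson et al.\ call a family \emph{\IMAC\ searchable} if a number of queries polynomial in $D$ and $L$ suffices. Part (b), with $\epsilon=1/D$ and $C^-/C^+=4$, shows that convex positive classes on integer features are not \IMAC\ searchable.

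\section{EVASION OF CONVEX CLASSES ON INTEGER FEATURES}

We treat a convex $\X^+$ first, giving algorithms and then matching lower bounds. We then show that a convex $\X^-$ is harder still.

\subsection{\IMAC\ Search for a Convex $\X^+$}

If $\X^+$ is convex and a negative instance is a convex combination of other instances, then one of those is negative. We therefore want to write every instance as an average of simple instances that cost little more. Over the reals, points on the axes do this at no extra cost. Over the integers we need a larger set.

For $y\in\N^D$ let $\Pi(y)=\prod_d(y_d+1)$, the number of integer vectors between $0$ and $y$. Our first lemma combines rounding of the weights with two classical arguments, the product bound of \citet{gomory69} and the reflection of \citet{hayes83}. The \emph{bit length} of $n\in\N$ is $\lceil\log_2(n+1)\rceil$.

\begin{lemma}\label{lem:vertices}
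Let $B,\eta,\mu>0$, let $J$ be a set of features of weight at least $\mu$, and put $M=\lfloor(1+\eta)B/(\eta\mu)\rfloor$. There is a finite set $V\subset\N^J$ such that
\begin{enumerate}
\item[(i)] $\conv V$ contains every $y\in\N^J$ with $A(y)\le B$;
\item[(ii)] every $z\in V$ has $A(z)\le(1+\eta)B$ and $\Pi(z)\le M+1$; and
\item[(iii)] a member of $V$ is determined by the bit lengths of its coordinates.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w_d=\lceil c_d/(\eta\mu)\rceil$, so that $c_d\le\eta\mu w_d\le(1+\eta)c_d$. Let $P=\{z\in\N^J:w\cdot z\le M\}$. Then $P$ contains every $y\in\N^J$ of cost at most $B$, and its members cost at most $(1+\eta)B$. Let $V$ be the set of vertices of $\conv P$.

If $z\in P$ has $\Pi(z)>M+1$, then two distinct integer vectors $u,u'$ between $0$ and $z$ satisfy $w\cdot u=w\cdot u'$. Both points $z\pm(u-u')$ lie in $P$, so $z\notin V$.

Now let distinct $z,z'\in P$ have the same bit lengths, with $w\cdot z\le w\cdot z'$. Then $2z-z'$ is nonnegative and lies in $P$. Since $z$ is the midpoint of $z'$ and $2z-z'$, we have $z\notin V$.
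\end{proof}

The next theorem is the source of the exponent. Its main content is properties (i) and (ii). Property (iii) serves to count the points that occur.

\begin{theorem}\label{thm:sparse}
Let $k\ge1$ and $T>0$. Call feature $d$ \emph{heavy} if $c_d>\epsilon_kT$, and \emph{light} otherwise. Let $x\in\R^D_{\ge0}$ have integer heavy coordinates and $A(x)\le T$. Then $x$ is a convex combination of points $y\in\N^D$ such that
\begin{enumerate}
\item[(i)] $y$ is $k$-sparse;
\item[(ii)] $A(y)\le\frac{2^k}{2^k-1}\,T$; and
\item[(iii)] $y$ has at most one nonzero light feature, and $\prod_{d\text{ heavy}}(y_d+1)\le2^{3k+3}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Scale the weights so that $T=1$. Call a point \emph{good} if it is a convex combination of points of $\N^D$ satisfying (i)--(iii). Convex combinations of good points are good. Throughout, $h$ denotes a point of $\N^D$ supported on heavy features, and $m(h)$ is the size of its support.

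We use two kinds of exchange at a point $h\ne0$. The $\Pi(h)$ integer vectors between $0$ and $h$ have costs in $[0,A(h)]$. The difference of two whose costs are closest is a \emph{unit exchange}, an integer vector $v\ne0$ with
\begin{equation}\label{eq:unit}
|v_d|\le h_d\text{ for all }d,\qquad 0\le c\cdot v\le\frac{A(h)}{\Pi(h)-1}.
\end{equation}
If we use only the vectors whose $d$th coordinate is $0$ or $h_d$, we get a \emph{block exchange}, a vector $v\ne0$ with
\begin{equation}\label{eq:block}
v_d\in\{0,\pm h_d\}\text{ for all }d,\qquad 0\le c\cdot v\le\frac{A(h)}{2^{m(h)}-1}.
\end{equation}
In both cases $h\pm v$ are nonnegative and supported within the support of $h$. Every heavy weight exceeds $\epsilon_k$, so a block exchange with $c\cdot v\le\epsilon_k$ has entries of both signs. For such an exchange, both $h+v$ and $h-v$ have strictly smaller support than $h$.

\medskip\noindent\emph{Step 1: heavy features only.} We show by induction on $m=m(h)$ that every point of the finite set
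\[
\mathcal H=\{h:\ A(h)\le\beta_{\max\{m(h),\,k+1\}}\}
\]
is good.

First note that any $h$ with $m(h)\le k$ and $A(h)\le\beta_{k+1}^2$ is good. Indeed, apply Lemma~\ref{lem:vertices} on its support with $B=\beta_{k+1}^2$, $\eta=4^{-k-1}$ and $\mu=\epsilon_k$. By Eq.~\eqref{eq:beta} the resulting points cost at most $\beta_k$, and $M\le4^{k+1}\beta_k/\epsilon_k=2^{3k+2}$. This covers the points of $\mathcal H$ with $m\le k$.

Now let $h\in\mathcal H$ have $m\ge k+1$, and take a block exchange $v$. Since $\beta_m\le2$ and $2^m-1\ge2(2^k-1)$, we have $c\cdot v\le\epsilon_k$. So $h\pm v$ have support of size at most $m-1$, and by Eq.~\eqref{eq:block} they cost at most $\beta_mA(h)\le\beta_m^2$. If $m=k+1$ they are good by the previous paragraph. If $m\ge k+2$ they lie in $\mathcal H$, because $\beta_m^2\le\beta_{m-1}$ and $\beta_j$ decreases in $j$, and so they are good by induction. In either case their midpoint $h$ is good.

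\medskip\noindent\emph{Step 2: reduction to one light feature.} Let $h$ be the heavy part of $x$, and let $s$ be the cost of its light part. If $s=0$, then $x\in\mathcal H$. Otherwise $x$ is the convex combination, with coefficients $c_dx_d/s$, of the points $h+(s/c_d)\delta_d$ over light $d$. So fix one light feature $d$ and write $[h,s]=h+(s/c_d)\delta_d$. It suffices to show that every point of
\[
\mathcal Z=\{[h,s]:\ s\ge0,\ A(h)+s\le1\}
\]
is good. This set is a finite union of segments, so $\conv(\mathcal Z\cup\mathcal H)$ is a polytope whose vertices lie in $\mathcal Z\cup\mathcal H$. By Step 1, we need only consider a vertex $[h,s]\in\mathcal Z$ of this polytope.

\medskip\noindent\emph{Step 3: the light feature pays for an exchange.} Given an exchange $v$ at $h$, let $t=\min\{s,c\cdot v\}$. Then $[h,s]$ is the midpoint of the two distinct points
\begin{equation}\label{eq:halves}
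[h-v,\ s+t]\qquad\text{and}\qquad[h+v,\ s-t].
\end{equation}
The first lies in $\mathcal Z$. The second lies in $\mathcal Z$ if $t=c\cdot v$. Otherwise it equals $h+v$, which has no light feature and costs at most $1+c\cdot v$.

Suppose that $\Pi(h)\ge2^{k+1}$, and take a unit exchange. Since also $\Pi(h)\ge2^{m(h)}$, Eq.~\eqref{eq:unit} gives $1+c\cdot v\le\beta_{\max\{m(h),k+1\}}$. As $m(h+v)\le m(h)$, it follows that $h+v\in\mathcal H$. So both points of Eq.~\eqref{eq:halves} lie in $\mathcal Z\cup\mathcal H$, which is impossible at a vertex. Hence $\Pi(h)<2^{k+1}$, and in particular $m(h)\le k$.

Any $[h',s']\in\mathcal Z$ with $m(h')\le k-1$ and $\Pi(h')\le2^{2k+1}$ is good. It lies between the two $k$-sparse points obtained by rounding feature $d$ down and up, and these cost at most $1+c_d\le\beta_k$. This settles the case $m(h)\le k-1$.

If $m(h)=k$, take a block exchange. By Eq.~\eqref{eq:block}, $c\cdot v\le\epsilon_k$. So $m(h\pm v)\le k-1$, and $\Pi(h\pm v)\le2^k\Pi(h)\le2^{2k+1}$. Each point of Eq.~\eqref{eq:halves} that lies in $\mathcal Z$ is good by the previous paragraph. The only other possibility is the point $h+v$, which costs at most $1+\epsilon_k$ and satisfies (i)--(iii) as it stands.
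\end{proof}

A linear objective cannot be larger at a convex combination than at all of its constituents. So in any unbounded knapsack problem, $k$ item types suffice to match the optimal profit once the capacity is multiplied by $2^k/(2^k-1)$. In Section~\ref{sec:lower} we show that the factor in (ii) cannot be reduced.

\subsubsection{Sparse Search}

The algorithm first locates the $\MAC$ up to a constant factor. It does so with a weighted binary search of the kind used by \citet{rivest80}.

\begin{lemma}\label{lem:scale}
With $O(D+L)$ queries one can find $C$ such that $C/4\le\MAC\le C$.
\end{lemma}

\begin{proof}
Let $U=\lceil\log_2(C^-/C^+)\rceil\le2^L$ and $C_t=2^tC^+$. For each axis direction $e=\pm\delta_d$ in $\X$, let $a_e$ be the least $t\in\{0,\dots,U-1\}$ for which $\lfloor C_t/c_d\rfloor e$ is negative, or $U$ if there is none. By convexity, one query decides whether $a_e\le t$ for any $t<U$.

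Let $u=\min_ea_e$. Then $\MAC\le C_u$. If $u=0$, then also $\MAC\ge C_u$. If $u\ge1$, every axis point of cost at most $C_{u-1}$ is positive. Theorem~\ref{thm:sparse} with $k=1$, applied in each orthant, then gives $\MAC>C_{u-1}/2$. So $C=C_u$ will do.

To find $u$, keep an upper bound $\bar u\ge u$ and lower bounds $b_e\le a_e$, initially $U$ and $0$. Call an integer $t$ \emph{live} if $\min_eb_e\le t<\bar u$, and give it the weight $2^{|\{e\,:\,b_e\le t\}|}$. While live values remain, let $t$ be their weighted median, let $e$ minimize $b_e$, and ask whether $a_e\le t$. If so, set $\bar u=t$, which removes all live values that are at least $t$. If not, set $b_e=t+1$, which removes or halves all live values that are at most $t$.

Either answer multiplies the total weight by at most $3/4$. The total starts at no more than $2^{2D}U$ and is at least $2$ while a live value remains. So after $O(D+L)$ queries we have $\min_eb_e\ge\bar u$, and then $u=\bar u$.
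\end{proof}

The remaining queries are non-adaptive. To make their number independent of the weights, we change cheap features only in bundles, as is usual in approximation schemes for knapsack problems \citep[see][]{jansen18}.

\begin{algo}[\textsc{SparseSearch}]\label{alg:sparse}\leavevmode
\begin{enumerate}
\item Find $C$ as in Lemma~\ref{lem:scale}.
\item Set the bundle sizes $g_d=\max\{1,\lfloor\epsilon_kC/(4c_d)\rfloor\}$.
\item Query $(g_1y_1,\dots,g_Dy_D)$ for every $k$-sparse $y\in\X$ with $\prod_d(|y_d|+1)\le2^{4k+7}$.
\item Return the cheapest negative instance found.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:sparse} finds an \IMAC\ with $O(D+L)+2^{O(k)}\binom D{\min\{k,D\}}$ queries.
\end{theorem}

\begin{proof}
Let $x^*$ be a cheapest negative instance and let $T=A(x^*)\in[C/4,C]$. After reflecting coordinates we may assume $x^*\ge0$. Measure features in bundles, so that the weights become $c'_d=g_dc_d\ge\epsilon_kC/8$ and $x^*$ becomes $(x^*_d/g_d)_d$. If $g_d>1$, then $c'_d\le\epsilon_kC/4\le\epsilon_kT$. So only light coordinates can be fractional, and Theorem~\ref{thm:sparse} applies.

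In each point that the theorem supplies, the light coordinate is at most $8\beta_k/\epsilon_k=2^{k+3}$. Hence $\Pi(y)\le2^{4k+7}$ and the point is queried. These points cost at most $(1+\epsilon_k)T\le(1+\epsilon)T$, and by convexity one of them is negative.

To count the queries, fix a set $J$ of $\min\{k,D\}$ features and let $P=2^{4k+7}$. The number of $y\in\Z^J$ with $\prod_d(|y_d|+1)\le P$ is at most
\[
\sum_{y\in\Z^J}\frac{P^2}{\prod_d(|y_d|+1)^2}=P^2\Big(\frac{\pi^2}3-1\Big)^{|J|}=2^{O(k)}.\qedhere
\]
\end{proof}

When $k$ is much larger than $D$, sparsity is no restriction and the factor $2^{O(k)}$ is wasteful. Lemma~\ref{lem:vertices} alone then gives a better bound.

\begin{theorem}\label{thm:upperhigh}
An \IMAC\ can be found with $O(L)+\binom{D+k}k^{O(1)}$ queries.
\end{theorem}

\begin{proof}
Let $\eta=\epsilon/4$. For a budget $B$ we design a test that queries only points of cost at most $(1+\eta)^2B$, and that finds a negative one whenever $\MAC\le B$.

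Measure features in bundles of size $g_d=\max\{1,\lfloor\eta B/c_d\rfloor\}$. All weights are now at least $\eta B/2$, and those with $g_d>1$ are at most $\eta B$. Take a nonnegative instance of cost at most $B$. As in Step 2 above, it is a convex combination of points of the same cost, each using at most one feature with $g_d>1$. Rounding that feature down and up makes it a convex combination of integer points of cost at most $(1+\eta)B$.

These points lie in $\conv V$, where $V$ is given by Lemma~\ref{lem:vertices} with budget $(1+\eta)B$ and $\mu=\eta B/2$. The test queries $V$ and its reflections in $\X$. Here $M=2^{O(k)}$. A number $n$ of bit length $\ell$ satisfies $n+1\ge2^{\ell/2}$, so the bit lengths of a member of $V$ sum to at most $r=\lfloor2\log_2(M+1)\rfloor=O(k)$. A query is determined by its bit lengths and signs. Hence the test makes at most $\binom{2D+r}r$ queries, which is $\binom{D+k}k^{O(1)}$ by Eq.~\eqref{eq:binom}.

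Take $C$ from Lemma~\ref{lem:scale} and let $B_j=(1+\eta)^jC/8$. The test fails at $B_0$ and succeeds once $B_j\ge C$. With $O(k)$ tests, bisection finds a $j$ for which it fails at $B_j$ and succeeds at $B_{j+1}$. Then $\MAC>B_j$, and we hold a negative instance of cost at most $(1+\eta)^3B_j\le(1+\epsilon)\MAC$. Since $D,k\le\binom{D+k}k$, the total is as claimed.
\end{proof}

\subsubsection{Lower Bounds}\label{sec:lower}

The term $L$ is needed for the same reason as over the reals.

\begin{lemma}\label{lem:L}
$Q\ge\max\{1,L-2\}$.
\end{lemma}

\begin{proof}
We have $(1+\epsilon)^{2^{L-1}}<C^-/C^+$. Give all features the same very small weight. We can then choose $2^{L-1}+1$ multiples $\tau$ of this weight in $[C^+,C^-]$, each more than $1+\epsilon$ times the one before. Let $x^-$ have cost equal to the largest. The classifiers with $\X^+=\{x:A(x)<\tau\}$ have disjoint sets of \IMAC s. With its random choices fixed, an algorithm that makes $q$ queries has at most $2^q$ outputs. So $2^q\ge\frac23(2^{L-1}+1)$.
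\end{proof}

The other bounds hide a few cheap negative instances and use the following standard argument.

\begin{lemma}\label{lem:needle}
Let $f_0$ be a labeling of $\X$, and let $f_\theta$, $\theta\in\Theta$, be classifiers consistent with one common input to the adversary. Suppose that $f_\theta$ differs from $f_0$ at every \IMAC\ of $f_\theta$, and that at each point at most $\nu$ of the $f_\theta$ differ from $f_0$. Then finding an \IMAC\ requires at least $\frac23|\Theta|/\nu-1$ queries.
\end{lemma}

\begin{proof}
Fix the random choices of an algorithm that makes at most $q$ queries, and answer according to $f_0$. For all but $(q+1)\nu$ values of $\theta$, the classifier $f_\theta$ agrees with $f_0$ on all the queries and on the output. On such an $f_\theta$ the run is the same and the output is not an \IMAC. Averaging over $\theta$ and the random choices gives $(q+1)\nu\ge\frac23|\Theta|$.
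\end{proof}

In each construction for a convex $\X^+$ below, all the $f_\theta$ have the same $\MAC$, and $A(x^-)\le4\,\MAC$. Scaling the weights so that $\MAC=C^+$ then gives a valid common input.

The first construction uses weights that double from one group of features to the next. The cheapest evasion needs one particular feature from every group, and a query that is only partly right reveals nothing.

\begin{theorem}\label{thm:lower}
Let $1\le m\le D$ and $N\ge2$ be integers, with $N\le4$ if $m=1$. If
\begin{equation}\label{eq:gap}
(1+\epsilon)\Big(2^{m-1}-1+\frac1N\Big)<2^{m-1},
\end{equation}
then
\[
Q\ge\frac{2}{3(N-1)}\left\lfloor\frac Dm\right\rfloor^m-1 .
\]
\end{theorem}

\begin{proof}
Let $B=2^{m-1}$, and take disjoint groups $G_0,\dots,G_{m-1}$ of $\lfloor D/m\rfloor$ features each. Features in $G_0$ have weight $1/N$, features in $G_j$ have weight $2^{j-1}$ for $j\ge1$, and any others have weight $B$. Let $f_0$ be positive exactly on $P=\{x\in\X:A(x)<B\}$. For $\theta=(d_0,\dots,d_{m-1})\in G_0\times\dots\times G_{m-1}$, let
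\[
S_\theta=\{x\in P:\ x_{d_j}\ge1\text{ for all }j\},
\]
and let $f_\theta$ be positive exactly on $P\setminus S_\theta$.

We check that this class is convex. Suppose that $x\in P$ has $x_{d_i}=1$ for all $i>j$, where $j\ge1$. These features cost $B-2^j$ in total, so $x_{d_j}\le1$. It follows that a point of $P$ lies in $S_\theta$ exactly when $(x_{d_{m-1}},\dots,x_{d_0})$ is lexicographically at least $(1,\dots,1)$. The points of $\R^D$ for which this tuple is lexicographically smaller form a convex set, and so do the points of cost less than $B$. The class $P\setminus S_\theta$ is the intersection of these two sets with $\X$.

The $\MAC$ of $f_\theta$ is $B-1+1/N$. Negative instances outside $S_\theta$ cost at least $B$, so by Eq.~\eqref{eq:gap} every \IMAC\ lies in $S_\theta$. For $x^-$ we take $NB\delta_d$ with a fixed $d\in G_0$, which costs $B\le4\,\MAC$.

A point of $S_\theta$ spends $B-1$ on the features $d_1,\dots,d_{m-1}$ and less than $1$ on the rest. So it determines $d_1,\dots,d_{m-1}$, and it has at most $N-1$ nonzero features in $G_0$. Lemma~\ref{lem:needle} now applies with $\nu=N-1$.
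\end{proof}

The same construction shows that Theorem~\ref{thm:sparse} is sharp. Take $D=m=k+1$. The all-ones vector costs $2^k-1+1/N$ and lies in $S_\theta$. Every $k$-sparse instance of cost less than $2^k$ lies in the convex class $P\setminus S_\theta$, so the all-ones vector is not an average of such instances. Letting $N$ grow rules out every factor below $2^k/(2^k-1)$.

For $k>D$ we need more hiding places per feature. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers. \citet{rubin70} proved that for $t\ge1$ the polygon
\[
\mathcal R_t=\conv\{(u,v)\in\N^2:\ F_{2t}u+F_{2t+1}v\le F_{2t+1}^2-1\}
\]
has $t+3$ vertices. We use copies of this polygon at different scales.

\begin{theorem}\label{thm:lowerhigh}
If $g,t\ge1$ are integers with $3g\le D$ and $4tg\le k-1$, then $Q\ge\frac23(t+3)^g-1$.
\end{theorem}

\begin{proof}
Let $W=F_{2t+1}^2\le16^t$. For $j=0,\dots,g-1$, give the $j$th triple of features the weights $W^j\cdot(F_{2t},F_{2t+1},1)$. Any other features have weight $W^g$. Let $f_0$ be positive exactly on $P=\{x\in\X:A(x)\le W^g-1\}$. Let $\Theta$ be the set of points, supported on the triples, in which each triple has the form
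\[
(u,\ v,\ W-1-F_{2t}u-F_{2t+1}v)
\]
for some vertex $(u,v)$ of $\mathcal R_t$. Then $|\Theta|=(t+3)^g$, and every $\theta\in\Theta$ costs $W^g-1$.

We claim that each $\theta$ is a vertex of $\conv P$. Write it as a convex combination, with positive coefficients, of points $y\in P$. Since $c\cdot y\le A(y)\le c\cdot\theta$, equality holds throughout and $y\ge0$. Let $W^j\sigma_j(y)$ be the cost of the $j$th triple of $y$. The integers $\sigma_{g-1}(y)$ are at most $W-1$ and average $W-1$, so they all equal $W-1$. This leaves a budget of $W^{g-1}-1$, and by downward induction $\sigma_j(y)=W-1$ for every $j$. The first two entries of each triple of $y$ therefore give a point of $\mathcal R_t$. These points average to a vertex, so they equal it. Hence $y=\theta$.

Thus $P\setminus\{\theta\}$ is convex, and we let it be the positive class of $f_\theta$. Since $W^g\le2^{k-1}$, we have $\epsilon<\epsilon_{k-1}\le1/(W^g-1)$, so $\theta$ is the only \IMAC. Take any $x^-$ of cost $W^g$, and apply Lemma~\ref{lem:needle} with $\nu=1$.
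\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Theorems~\ref{thm:upper} and~\ref{thm:upperhigh}. Lemma~\ref{lem:L} gives $Q=\Omega(L)$, and lets us absorb the terms $-1$ into constant factors.

For (a) we may assume $D\ge k$. Apply Theorem~\ref{thm:lower} with $m=k$. If $k=1$, take $N=3$. If $k\ge2$, then $\epsilon<\epsilon_{k-1}$, so Eq.~\eqref{eq:gap} holds for some $N$ depending only on $\epsilon$.

With $N=2$, Eq.~\eqref{eq:gap} says that $\epsilon<\epsilon_m$, which holds for all $m\le k-1$. The choice $m=k-1$ gives (b).

For (c) there are four cases. If $k=1$, use (a) at $\epsilon=1$. If $2\le k\le D$, take $N=2$ and $m=\lfloor k/2\rfloor$, so that $\lfloor D/m\rfloor^m\ge(1+D/k)^{k/6}$. If $k>D\ge4$, use Theorem~\ref{thm:lowerhigh} with $g=\lfloor D/4\rfloor$ and $t=\lfloor(k-1)/D\rfloor$, so that $(t+3)^g\ge(1+k/D)^{D/7}$. In these two cases Eq.~\eqref{eq:binom} gives the claim. Finally, if $k>D$ and $D\le3$, then $\binom{D+k}k\le(k+1)^3$ while $Q=\Omega(L)=\Omega(k)$.
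\end{proof}

\subsubsection{Hyper-Spheres and Linear Classifiers}

One might hope that the classifiers used in practice are easier to evade than general convex ones. For two standard families, the exponent can drop by at most one.

\begin{theorem}\label{thm:sphere}
Let $1\le m\le\min\{D,k-1\}$. Finding an \IMAC\ requires at least $\frac23\lfloor D/m\rfloor^m-1$ queries even if $\X^+$ is known to be the set of instances in a Euclidean ball. On $\X=\N^D$, the same bound holds if the classifier is known to be linear.
\end{theorem}

\begin{proof}
Take disjoint groups $G_0,\dots,G_{m-1}$ of $\lfloor D/m\rfloor$ features. Features in $G_j$ have weight $2^j$, and any others have weight $2^m$. Let $R=2^m-1$. Let $\Theta$ be the set of $0/1$ vectors with exactly one $1$ in each group and none elsewhere. Writing $R$ as a sum of powers of two takes at least $m$ terms, and only the binary expansion has exactly $m$. Therefore
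\begin{equation}\label{eq:binary}
x\in\N^D\text{ and }c\cdot x=R\quad\Longrightarrow\quad\textstyle\sum_dx_d\ge m,\text{ with equality only if }x\in\Theta .
\end{equation}
Choose $0<\alpha\le\frac1{2(R+m)}$ and $0<\lambda<\frac\alpha{R(R+1)}$ such that $1,\alpha,\lambda$ are linearly independent over the rationals. Define
\[
\varphi(x)=(c\cdot x-R)-\alpha\Big(\sum_dx_d-m\Big)+\lambda\sum_dx_d(x_d-1).
\]
At an integer zero of $\varphi$, all three terms vanish. The third forces $x\in\{0,1\}^D$, so by Eq.~\eqref{eq:binary} the zeros of $\varphi$ in $\X$ are exactly $\Theta$.

Next let $x\in\X\setminus\Theta$ have $A(x)\le R$. Then $\|x\|_1\le R$, so the second term of $\varphi(x)$ is at most $\frac12$ and the third is less than $\alpha$. If $c\cdot x\le R-1$, this gives $\varphi(x)<-\frac12+\alpha<0$. Otherwise $c\cdot x=R$, which forces $x\ge0$. Then $\sum_dx_d\ge m+1$ by Eq.~\eqref{eq:binary}, and again $\varphi(x)<0$.

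Let $f_0$ be positive where $\varphi\le0$. For $\theta\in\Theta$, let $f_\theta$ be positive where
\[
\varphi(x)+\tau\big(\theta\cdot x-m+\tfrac12\big)<0 ,
\]
which describes a Euclidean ball. On $\X\setminus\Theta$ the ratio $|\varphi(x)|/(1+\|x\|_1)$ is bounded away from zero, because $\varphi$ has no zero there and grows at least linearly. So for small $\tau>0$, every $f_\theta$ agrees with $f_0$ outside $\Theta$. On $\Theta$ the added term is positive at $\theta$ and negative elsewhere. Thus $f_\theta$ differs from $f_0$ only at $\theta$.

All other negative instances cost at least $R+1>(1+\epsilon)R$, so $\theta$ is the only \IMAC. The point $x^-=(R+1)\delta_d$ with a fixed $d\in G_0$ has $\varphi(x^-)>0$ and costs at most $2R$. Lemma~\ref{lem:needle} applies with $\nu=1$.

For linear classifiers on $\N^D$, take $\lambda=0$ and $\alpha$ irrational. By Eq.~\eqref{eq:binary} the zeros of $\varphi$ in $\N^D$ are still $\Theta$. Every coefficient $c_d-\alpha$ is positive, so $\varphi$ still grows linearly on $\N^D$. The rest of the proof is unchanged.
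\end{proof}

\subsection{\IMAC\ Search for a Convex $\X^-$}\label{sec:neg}

For a convex negative class, Nelson et al.\ assume that a ball of radius $r$ around $x^-$ is negative. Their query bound is polynomial in $D$, $L$ and $\log(A(x^-)/r)$. On integer features this assumption does not yield even a constant ratio. The proof adapts the device of hiding a vertex of the cube, which is standard in integer convex optimization \citep[see][]{basu23}.

\begin{theorem}\label{thm:neg}
Let $D\ge2$ and $r\ge1$ be integers, let $\epsilon>0$ be arbitrary, and let $H=\lceil(1+\epsilon)D\rceil$. With unit weights and convex $\X^-$, finding an \IMAC\ requires at least $\frac23(2^{D-1}-1)-1$ queries. This holds even if $C^+=1$, $C^-=3Hr$, and the convex set that defines $\X^-$ contains the ball of radius $r$ around $x^-$.
\end{theorem}

\begin{proof}
Write points as $(u,z)\in\R^{D-1}\times\R$. For nonzero $\theta\in\{0,1\}^{D-1}$, let $f_\theta$ be negative on the polyhedron
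\[
K_\theta=\Big\{(u,z):\ |u_i-\theta_i|\le\frac zH\ \text{ and }\ -\frac z{2H}\le u_i\le1+\frac z{2H}\ \text{ for all }i\Big\}.
\]
Its integer points with $z<H$ are the points $(\theta,z)$ with $0\le z<H$. For an integer point with $z\ge H$, the second constraint gives $|u_i-\theta_i|\le1+\lfloor z/(2H)\rfloor\le z/H$, so the first is redundant. The labels of these points therefore do not depend on $\theta$. Let $f_0$ use these common labels for $z\ge H$ and be positive for $z<H$.

We have $1\le\MAC<D$, so every \IMAC\ has $z<H$. Every $K_\theta$ contains the ball of radius $r$ around $x^-=(0,3Hr)$, since on that ball $|u_i|\le r$ and $z\ge2Hr$. Lemma~\ref{lem:needle} applies with $\nu=1$.
\end{proof}

\section{CONCLUSIONS \& FUTURE WORK}

On integer features, convexity still helps the adversary, but accuracy is paid for in the exponent. A convex positive class can be evaded within the ratio $2^k/(2^k-1)$ using $O(D^k+L)$ queries for each fixed $k$, and any smaller ratio needs $\Omega(D^{k+1})$. A convex negative class needs exponentially many queries for every constant ratio. The asymmetry that Nelson et al.\ observed between the two cases, which is polynomial over the reals, thus becomes exponential.

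Several questions remain. For hyper-spheres, and for linear classifiers on $\N^D$, we have only placed the exponent between $k-1$ and $k$. Our hiding constructions do not cover linear classifiers on $\Z^D$, where distant queries can probe the hyperplane. The boundaries in Theorem~\ref{thm:sphere} pass very close to integer points, and it would be useful to know how the complexity falls as the classifier's margin grows. Finally, our bounds are for the worst weights. With equal weights, points on the axes suffice just as they do over the reals. Which property of the weights determines the exponent in between?

\end{document}
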